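# A Short Analysis of the Stack Algorithm for *b*-Matching in MapReduce

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted $b$-matching models the assignment of content to users when both have limited capacity. De Francisci Morales, Gionis, and Sozio proposed the STACKMR algorithm for this problem. Their main theorem states that it has approximation guarantee $\frac{1}{6+\epsilon}$, exceeds capacities by a factor of at most $1+\epsilon$, and with high probability takes $O(\epsilon^{-2}\log^3 n\log W)$ rounds, where $W$ is the ratio of the largest weight to the smallest.

We give a short, self-contained analysis of the same algorithm on simple graphs, without linear programming. For every $\epsilon>0$ we prove the capacity bound, a guarantee of $1/\rho$ with $\rho=4+2\epsilon+\frac{2}{3+2\epsilon}$, and a bound of $O((1+\frac1\epsilon)\log^2 n\log(1+W))$ rounds with high probability. This implies the original theorem for all $\epsilon\le(1+\sqrt{33})/4\approx1.686$. The range cannot be extended: $\rho$ is tight for $\epsilon\ge1$, so the guarantee $\frac1{6+\epsilon}$ is false beyond that threshold.

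## 1. INTRODUCTION

A platform that recommends content must decide which users see which items. Each user can absorb only a few items, and no item should monopolize the audience. Maximizing total relevance under these limits is the weighted *b-matching* problem. On large inputs it has to be solved in parallel, and the main cost is the number of communication rounds.

The STACKMR algorithm of De Francisci Morales et al. [2] was designed for this setting. It pushes layers of edges on a stack, discards edges that have become unattractive, and builds a solution by popping the stack. Theorem 1 of [2] makes three claims about it:

- the approximation guarantee is $\frac1{6+\epsilon}$;
- capacities are exceeded by a factor of at most $1+\epsilon$;
- with high probability the number of rounds is $O(\epsilon^{-2}\log^3 n\log W)$, where $W=w_{max}/w_{min}$.

The proof is omitted in [2]. The reader is referred to the analysis of a more involved primal-dual algorithm by Panconesi and Sozio [11], and to Garrido et al. [3] for the cost of computing one layer.

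In this paper we prove the theorem directly, for the unmodified algorithm and without using any result from those papers. The idea is to record one number for each edge, the *price* of its endpoints when it leaves the graph. The prices of the output edges pay for the stacked edges that are later rejected. These prices are small, because only edges that are cheap relative to their weight are ever stacked.

The paper makes the following contributions.

- We derive the approximation guarantee from two counting inequalities. The resulting ratio $\rho$ tends to $14/3$ as $\epsilon\to0$, and is at most $6+\epsilon$ exactly when $\epsilon\le\epsilon_0:=(1+\sqrt{33})/4$.

- We bound the height of the stack by following the two endpoints of a single edge. For $\epsilon\le\epsilon_0$ the dependence on $\epsilon$ is $1/\epsilon$ rather than $1/\epsilon^2$.

- We analyze the maximal-matching subroutine with one potential function. Markov's inequality then gives the high-probability bound.

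- We show that $\rho$ is tight for $\epsilon\geq 1$. Hence our proof covers every value of $\epsilon$ for which the original statement is true.

## 2. RELATED WORK

The distributed stack and the notion of weakly covered edges come from Panconesi and Sozio [11]. Their algorithm respects capacities exactly, which requires a further stage with overflow edges and sublayers. Our account of it follows [2]; we have not compared our argument line by line with the one in [11].

Stack algorithms were later studied in the streaming model. Paz and Schwartzman [12] obtained a ratio of $2+\epsilon$ for weighted matching, and Ghaffari and Wajc [5] simplified their analysis. Levin and Wajc [10] and Huang and Sellier [7] extended the approach to $b$-matching. From this line of work we take the idea that node prices grow geometrically.

The analysis closest to ours is that of Levin and Wajc, who treat a sequential algorithm with submodular objectives. The charging argument behind our inequality (4) appears in the proof of their Lemma 4.2. They fit a solution to a dual program and bound its two terms separately. In our notation their lemma reads $\delta(S)\le w(A)$. Applied to STACKMR, it spends a factor of $6+4\epsilon$ on the node term alone, before the stacked edges of the optimum are paid for. We instead keep the prices of the output edges in the calculation, where they almost cancel. A single summation then handles both terms and gives the smaller constant.

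The maximal $b$-matching procedure of Garrido et al. [3] extends the matching algorithm of Israeli and Itai [8]. It is quoted in [2] as taking $O(\log^3 n)$ iterations in expectation, while the conference version of [3] states $O(\log^2 n)$ parallel time. We therefore claim no novelty for the order of magnitude in Lemma 4. Its proof adapts the device of orienting edges by degree [1, 8], but does not classify nodes or edges as good and bad.

Other distributed and parallel algorithms achieve better ratios for weighted $b$-matching [4, 6, 9]. Those results do not concern the output of STACKMR.

## 3. PRELIMINARIES

### 3.1 The computational model

In one *round*, every node computes on its local state and exchanges messages with its neighbors. As described in [2], a round corresponds to one MapReduce job on adjacency lists, and jobs are repeated until the current loop has no edges left. An event holds *with high probability* if it fails with probability at most $n^{-\gamma}$, for an arbitrary fixed $\gamma>0$. Constants hidden in our round bounds depend only on $\gamma$.

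### 3.2 Problem definition

**Problem 1** *The input is a simple undirected graph $G=(V,E)$ with $n$ nodes and at least one edge, positive weights $w(e)$, and positive integer capacities $b(v)$. A set of edges is a $b$-matching if it has at most $b(v)$ edges at every node $v$. The goal is a $b$-matching of largest total weight.*

We do not assume that $G$ is bipartite. We write $\mathrm{OPT}$ for the optimal weight and $W=w_{max}/w_{min}$. As usual, the factor $\log W$ in the bound of [2] is read as $\log(1+W)$, so that it does not vanish for equal weights. For a function $f$ on edges and a set $X$ of edges, $f(X)=\sum_{e\in X}f(e)$.

A $b$-matching is *maximal* if every edge outside it has an endpoint that is *full*, that is, whose capacity is used up.

## 4. ALGORITHM AND ANALYSIS

### 4.1 The stack algorithm

We recall Algorithm 2 of [2]; pseudocode is in the Appendix. Fix $\epsilon>0$ and put

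$$c=3+2\epsilon,\qquad \rho=c+1+\frac2c .$$

Every node $v$ has a *price* $p_v$, initially zero. In the notation of [2], $p_v=y_v/b(v)$.

**Definition 1 (Weakly covered edges)** *An edge $e=uv$ is weakly covered if $w(e)\le c\,(p_u+p_v)$.*

The *push phase* repeats the following step while edges remain. It computes a maximal $\lceil\epsilon b\rceil$-matching of the remaining edges, and moves it from the graph to the stack as a new *layer*. (Stacked edges take no further part in this phase; see [2, Section 5.3].) Each edge $e=uv$ of the layer computes

$$\delta(e)=\frac{w(e)-p_u-p_v}{2}$$

from the prices at the start of the step. It then adds $\delta(e)/b(u)$ to $p_u$ and $\delta(e)/b(v)$ to $p_v$. Finally, the remaining edges that are now weakly covered are *discarded*.

The *pop phase* visits the layers from top to bottom. An edge is *rejected* if one of its endpoints $v$ has at least $b(v)$ accepted edges in higher layers. Otherwise it is *accepted*.

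Let $S$ be the set of stacked edges, $A$ the set of accepted edges, and $R=S\setminus A$ the set of rejected edges. The output is $A$.

At the start of a push step no remaining edge is weakly covered. Hence $\delta(e)>0$ for all $e\in S$, and prices never decrease. Every layer is nonempty, so the algorithm terminates.

### 4.2 Quality of the solution

The results of this subsection hold for every execution.

**Lemma 1** *Every node $v$ has fewer than $(1+\epsilon)b(v)$ edges in $A$.*

PROOF. Consider the last popped layer in which $v$ gains an edge, if there is one. Before it, $v$ has at most $b(v)-1$ accepted edges. The layer adds at most $\lceil\epsilon b(v)\rceil<\epsilon b(v)+1$. □

For an edge $e=uv$, let $\pi(e)$ be the value of $p_u+p_v$ when $e$ leaves the graph. For a stacked edge, this is the value used to compute $\delta(e)$. By construction,

$$w(e)>c\,\pi(e)\iff e\in S, \tag{1}$$

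$$2\delta(e)=w(e)-\pi(e)\qquad\text{for } e\in S. \tag{2}$$

**Lemma 2** $\mathrm{OPT}\le\rho\,w(A)$.

PROOF. Let $O$ be an optimal $b$-matching. It has at most $b(v)$ edges at $v$, and each stacked edge $e$ increases $\sum_v b(v)p_v$ by $2\delta(e)$. Thus, in terms of the final prices,

$$\pi(O)\le\sum_v b(v)p_v=2\delta(S). \tag{3}$$

A rejected edge $f$ has an endpoint $v$ with at least $b(v)$ accepted edges in higher layers. It contributed $\delta(f)/b(v)$ to $\pi(e)$ for each such edge $e$, and so at least $\delta(f)$ to $\pi(A)$. Therefore

$$\delta(R)\le\pi(A). \tag{4}$$

By (1), the function $w-c\pi$ is positive exactly on $S$, so its sum over $O$ is at most its sum over $S$. With (3) this gives

$$w(O)\le\sum_{e\in S}\bigl(2c\,\delta(e)+w(e)-c\,\pi(e)\bigr).$$

By (2), each summand equals $(c+1)w(e)-2c\,\pi(e)$, and is also at most $2(c+1)\delta(e)$. We use the first expression on $A$ and the second on $R$, and then apply (4) and (1):

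$$
\begin{aligned}
w(O)&\le(c+1)\,w(A)-2c\,\pi(A)+2(c+1)\,\delta(R)\\
&\le(c+1)\,w(A)+2\pi(A)\\
&\le\Bigl(c+1+\frac2c\Bigr)w(A). \qquad\square
\end{aligned}
$$

### 4.3 Efficiency in MapReduce

Pushing a layer, updating the prices, and popping the layer take a constant number of rounds. It remains to count the layers and to bound the cost of computing one.

**Number of layers.** The next bound also holds for every execution.

**Lemma 3** *The number $L$ of layers satisfies $(1+\frac\epsilon2)^{L-1}\le(1+W)^2$. Hence $L=O((1+\frac1\epsilon)\log(1+W))$.*

PROOF. Let $q_v=w_{min}+c\,p_v$. At the start of a push step, every remaining edge $f$ at $v$ has $w(f)\ge w_{min}$ and $w(f)>c\,p_v$, so $w(f)\ge q_v/2$. If $f$ is pushed in this step, then (1), (2), and $c\ge3$ give

$$c\,\delta(f)\ge\frac{c-1}{2}\,w(f)\ge\frac{q_v}{2}.$$

If $v$ is full in the layer, then at least $\epsilon b(v)$ edges each add at least $q_v/(2b(v))$ to $q_v$. So $q_v$ grows by a factor of at least $1+\epsilon/2$.

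Now take an edge $uv$ of the top layer. By maximality, $u$ or $v$ is full in each of the $L-1$ earlier layers. The product $q_uq_v$ starts at $w_{min}^2$, and each of these layers multiplies it by at least $1+\epsilon/2$. After them it is still at most $(w_{min}+w_{max})^2$, because $uv$ is not weakly covered. □

**Maximal matching.** A layer is computed by the procedure of Garrido et al. [3], as described in [2, Section 5.3]. It works on a copy of the remaining graph and ignores isolated nodes. Let $d_v$ be the current degree of $v$ in the copy, and let $a_v$ be its residual capacity, initially $\lceil\epsilon b(v)\rceil$. An iteration has four stages, in which nodes make uniform and independent random choices.

1. `marking`: Each node $v$ marks $\lceil a_v/2\rceil$ of its edges, or all of them if it has fewer.
2. `selection`: Among its edges marked by their other endpoint, $v$ selects $s_v=\max\{\lfloor a_v/2\rfloor,1\}$, or all of them if there are fewer. Let $F$ be the set of selected edges.
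3. `matching`: Each node with $a_v=1$ and two edges in $F$ deletes one of them from $F$.
4. `cleanup`: The edges of $F$ move from the copy to the matching. Capacities are reduced accordingly, and full nodes are removed with their edges.

An edge of $F$ at $v$ was marked or selected by $v$. So after stage 2 there are at most $\max\{a_v,2\}$ such edges, and after stage 3 at most $a_v$. The procedure stops when the copy has no edges, and the matching is then maximal.

**Lemma 4** *With probability at least $1-n^{-\gamma-2}$, the procedure stops within $O(\log^2 n)$ iterations.*

PROOF. Put $k_v=\min\{a_v,d_v\}$ and $r_v=k_v/d_v$. With $H_k=1+\frac12+\dots+\frac1k$ and $H_0=0$, define

$$\Phi=\sum_v d_v\,H_{k_v}.$$

Consider an iteration that starts with $m$ edges, so that $\Phi\le2mH_n$. If $v$ gains $X_v$ matching edges, then $k_v$ falls by at least $X_v$, and $H_{k_v}$ falls by at least $X_v/k_v$. Degrees do not increase, so $\Phi$ falls by at least $\sum_v X_v/r_v$.

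Orient every edge toward an endpoint with the smaller value of $r$, breaking ties arbitrarily, and let $i_v$ be the in-degree of $v$. An edge oriented from $u$ to $v$ is marked by $u$ with probability at least $r_u/2\ge r_v/2$. For fixed $v$ these events are independent, since the tails $u$ are distinct. Hence the number of edges available to $v$ in stage 2 stochastically dominates a binomial variable $Z$ with parameters $i_v$ and $r_v/2$. Its mean is $\mu=i_vr_v/2\le k_v/2$.

For integers $k\ge1$ and $z\ge0$ we have $\min\{k,z\}\ge z-z(z-1)/k$. Since $s_v\ge k_v/3$ and $\mathbb E[Z(Z-1)]\le\mu^2$, the expected number of edges selected by $v$ is at least

$$\frac13\,\mathbb E\bigl[\min\{k_v,Z\}\bigr]\ge\frac13\Bigl(\mu-\frac{\mu^2}{k_v}\Bigr)\ge\frac\mu6 .$$

Given the first two stages, each selected edge survives stage 3 with probability at least $1/4$. Thus $\mathbb E[X_v]\ge\mu/24=i_vr_v/48$, and the expected decrease of $\Phi$ is at least

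$$\sum_v\frac{i_v}{48}=\frac m{48}\ge\frac{\Phi}{96H_n}.$$

Initially $\Phi\le n^3$, and $\Phi\ge1$ as long as an edge remains. By Markov's inequality, an edge remains after $t$ iterations with probability at most $n^3e^{-t/(96H_n)}$. Take $t=\lceil96(\gamma+5)H_n\ln n\rceil$. □

The four lemmas give the main result.

**Theorem 1** *For every instance of Problem 1 and every $\epsilon>0$, STACKMR exceeds capacities by a factor of at most $1+\epsilon$ and returns a solution of weight at least $\mathrm{OPT}/\rho$, where $\rho=4+2\epsilon+\frac2{3+2\epsilon}$. With high probability it takes $O((1+\frac1\epsilon)\log^2 n\log(1+W))$ rounds.*

*In particular, for $0<\epsilon\le\epsilon_0=(1+\sqrt{33})/4$, it has approximation guarantee $\frac1{6+\epsilon}$ and takes $O(\epsilon^{-2}\log^3 n\log(1+W))$ rounds with high probability.*

PROOF. Lemmas 1 and 2 give the first two claims. Lemma 4 applies to each layer, conditionally on the earlier ones. The layers are disjoint and nonempty, so there are fewer than $n^2$ of them. By a union bound, with probability at least $1-n^{-\gamma}$ each of them takes $O(\log^2 n)$ rounds. Lemma 3 bounds their number.

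For the last statement, $\rho\le6+\epsilon$ is equivalent to $2\epsilon^2-\epsilon-4\le0$, that is, to $\epsilon\le\epsilon_0$. In this range $1+1/\epsilon=O(\epsilon^{-2})$. □

For $\epsilon>\epsilon_0$, the example in the Appendix shows that the algorithm run with parameter $\epsilon$ does not have guarantee $\frac1{6+\epsilon}$. A user who tolerates such a large $\epsilon$ can run it with parameter $1$ instead. This gives ratio $6.4<6+\epsilon$ and violation at most $2<1+\epsilon$, in $O(\log^2 n\log(1+W))$ rounds with high probability.

## 5. CONCLUSIONS

The guarantees of STACKMR follow from elementary facts about node prices. Two counting inequalities give the approximation ratio, and geometric growth gives the height of the stack. Randomness enters only in the computation of a layer, where one potential function suffices.

The argument proves the theorem of [2] on the whole range of $\epsilon$ where it holds. We have not determined whether the ratio $\rho$ is tight for $\epsilon<1$.

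# APPENDIX

## A. TIGHTNESS OF THE ANALYSIS

This section is not used in the proof of Theorem 1. It shows that the restriction $\epsilon\le\epsilon_0$ is necessary, since $\rho>6+\epsilon$ for $\epsilon>\epsilon_0$.

**Theorem 2** *Let $\epsilon\ge1$ and $0<\rho'<\rho$. There are instances on trees for which STACKMR returns weight less than $\mathrm{OPT}/\rho'$ with probability arbitrarily close to $1$.*

PROOF. Let $k=\lceil\epsilon\rceil$. We choose a large integer $B$, then a small $\eta>0$, and then a large integer $N$.

*The instance.* The *core* nodes are $u,v,z_1,\dots,z_B$. Nodes $u$ and $v$ have capacity $B$, and every other node of the tree has capacity $1$. The edge $uv$ has weight $2$, and each edge $vz_i$ has weight $c/(B-1)$. Put

$$t_u=\frac1B,\qquad t_v=\frac{c+1}{2B},\qquad t_{z_i}=\frac{c-1}{2B}.$$

Each core node $x$ has $b(x)$ *spare* edges of weight $c\,t_x$, each leading to its own new node, called a *guard*. Each guard and each $z_i$ has $N^2$ *light* edges of weight $\eta^2$ to new leaves. Each guard also has $N$ *medium* edges of weight $\eta$ to new leaves.

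*The random choices.* Let $g$ be a node of capacity $1$, and hence of capacity $k$ within a layer. Suppose that it has at least $N$ remaining leaf edges of one type, and that these form all but an $O(1/N)$ fraction of its remaining edges. Here constants may depend on $\epsilon$ and $B$.

A leaf always marks its only edge. So in one iteration, with probability $1-O(1/N)$, all edges that $g$ marks or selects have that type. In that case $g$ gains at least one edge of that type and no other edge. Repeating this at most $k$ times, $g$ is filled by edges of that type with probability $1-O(1/N)$. We use this fact a number of times that does not depend on $N$, so the following execution has probability $1-O(1/N)$.

*First layer.* Every guard and every $z_i$ is filled by light edges. By maximality the layer also contains $uv$. Now $p_u=p_v=1/B$, while the guards and the $z_i$ have price $k\eta^2/2$. The remaining light edges and the spare edges at $u$ are discarded. For small $\eta$, all other unstacked edges remain.

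*Second layer.* Every guard is filled by medium edges. Since $\lceil\epsilon B\rceil\ge B$, maximality puts every edge $vz_i$ in the layer. For small $\eta$,

$$\delta(vz_i)=\frac12\Bigl(\frac c{B-1}-\frac1B-\frac{k\eta^2}{2}\Bigr)\ge\frac{c-1}{2B}.$$

After this step $p_x\ge t_x$ for every core node $x$, and every guard has price at least $\eta/2$. All remaining edges are discarded.

*The output.* The edges $vz_i$ are accepted, so $uv$ is rejected. At most $8Bk$ leaf edges were stacked. Hence

$$w(A)\le\frac{cB}{B-1}+8Bk\eta .$$

On the other hand, take $uv$, together with $B-1$ spare edges at each of $u$ and $v$ and the spare edge at every $z_i$. This is a $b$-matching, so

$$\mathrm{OPT}\ge2+\frac{B-1}{B}\Bigl(c+\frac{c(c+1)}2\Bigr)+\frac{c(c-1)}2 .$$

As $B\to\infty$ with $B\eta\to0$, the ratio of the second bound to the first tends to $(c^2+c+2)/c=\rho$. □

## B. PSEUDOCODE OF THE ALGORITHM

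**Algorithm 1** STACKMR (Algorithm 2 of [2], written in terms of prices)

```
 1: p_v ← 0 for every node v;  A ← ∅;  c ← 3 + 2ε
 2: while E ≠ ∅ do                                     /* push phase */
 3:    M ← maximal ⌈εb⌉-matching of E (Section 4.3)
 4:    move M from E to the top of the stack
 5:    δ(e) ← (w(e) − p_u − p_v)/2 for every e = uv in M
 6:    p_v ← p_v + δ({e ∈ M : v ∈ e})/b(v) for every node v
 7:    discard every e = uv in E with w(e) ≤ c(p_u + p_v)
 8: while the stack is nonempty do                     /* pop phase */
 9:    pop the top layer M
10:    A ← A ∪ {uv ∈ M : deg_A(u) < b(u) and deg_A(v) < b(v)}
11: return A
```
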